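# CLUSTER SETS OF AN ANCHORED INERTIAL ALGORITHM FOR BILEVEL EQUILIBRIUM PROBLEMS: CONVEX HULLS, HILBERT CUBES AND CHAIN TRANSITIVE FLOWS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An inertial extragradient algorithm of Ayuba, Mbah, Ogbuisi and Akuchu contains two vanishing terms: a Halpern anchor with weight $\sigma_k$ and an upper-level descent step with weight $\alpha_k$. Their convergence theorem requires $\sigma_k/\alpha_k\to0$. We ask what happens when this ratio is free. For a strongly monotone upper level with Lipschitz diagonal subdifferential and a pseudomonotone Lipschitz-type lower level, we prove that the iterates remain relatively compact in norm, and we determine all possible cluster sets. If the lower-level solution set and the upper-level operator are affine, the largest cluster set is the closed convex hull of one trajectory of the upper-level flow. If this trajectory also spans an infinite-dimensional space, that set is a Hilbert cube. In this case the iterates can reproduce a flow on a compact metric space if and only if the flow is chain transitive and its rest set embeds in the real line. Chain transitive Lipschitz flows of upper box dimension $d$ with at most countably many rest points are reproduced by suitable affine problems in $\mathbb R^n$ for every $n>2d$.

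**Keywords.** Bilevel equilibrium problem; Inertial extrapolation; Halpern iteration; Cluster set; Chain transitivity.

**2020 Mathematics Subject Classification:** 47J25, 65K15, 37B20, 90C33.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f_1,f_2:H\times H\to\mathbb R$ vanish on the diagonal. Write $\Gamma$ for the solution set of the equilibrium problem [6]

$$\text{find } p\in C \text{ such that } f_2(p,y)\ge0\quad\forall y\in C. \tag{1.1}$$

The bilevel equilibrium problem (BEP) is

$$\text{find } \bar x\in\Gamma \text{ such that } f_1(\bar x,y)\ge0\quad\forall y\in\Gamma. \tag{1.2}$$

Two classical devices select a point of $\Gamma$. Halpern's method [13] pulls the iterates towards an anchor $x_0$ and selects $P_\Gamma x_0$. Yamada's hybrid steepest descent method [23] takes small steps along $-G$, where $G(x)=\partial_2f_1(x,x)$, and selects $\bar x$.

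Shehu et al. [21] built an anchor into an inertial step. Ayuba et al. [4] then used both devices at once:

$$u_k=\sigma_kx_0+(1-\sigma_k)x_k+\vartheta_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\tau)u_k+\tau\big(z_k-\alpha_k\gamma G(z_k)\big).$$

Here $z_k$ is an extragradient step for (1.1) from $u_k$. Their theorem gives $x_k\to\bar x$ under conditions that include $\sigma_k/\alpha_k\to0$, which makes the anchor negligible. In their experiments, however, $\sigma_k/\alpha_k\to1$. This suggests the following question.

*If neither term is required to dominate, on which sets can the iterates accumulate, and how can they move there?*

The closest earlier work concerns hierarchical fixed point problems. Moudafi and Maingé [18] studied an implicit net with two vanishing parameters, and Cianciaruso et al. [9] showed that its joint limit need not exist. In [10], the limit of an explicit two-parameter scheme for nonexpansive maps is identified according to the limit of the ratio of the parameters. Work on multiscale evolutions and algorithms [3, 7, 19] gives sufficient conditions for convergence. To our knowledge, the cluster sets that arise for a free ratio have not been determined for any of these schemes.

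Under Conditions A and B of Section 3, our contributions are as follows.

- The iterates are relatively compact in norm. We determine all possible cluster sets and show that there is a largest one (Theorem 3.7).
- If $\Gamma$ and $G$ are affine, the largest cluster set is the closed convex hull of a single trajectory (Theorem 3.9). It is attained by weights that meet every requirement of [4] except $\sigma_k/\alpha_k\to0$.
- Each such affine problem whose trajectory spans an infinite-dimensional space is universal. By changing only $\{\sigma_k\}$, it reproduces every compact chain transitive flow whose rest set embeds in $\mathbb R$. No problem reproduces any other compact flow (Theorem 3.11). The ratio $\sigma_k/\alpha_k$ can be kept in any prescribed nondegenerate interval of $(0,\infty)$.
- Chain transitive Lipschitz flows of upper box dimension $d$ with at most countably many rest points occur in every finite dimension $n>2d$ (Theorem 3.12).

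We borrow several ideas. Comparison with a flow and the role of chain transitivity come from Benaïm and Hirsch [5] and Franke and Selgrade [12]. The weak\* space of controls is that of [11], and the inertial weights $t_k$ are those of Attouch and Cabot [2]. The genericity arguments in Theorem 3.12 adapt [1, 20].

Unlike in the abstract realization results of [5, 12], the two vector fields in Theorem 3.11 are fixed in advance, affine and strongly monotone. Only one scalar sequence is free.

## 2. PRELIMINARIES

We write $N_\Gamma$ for the normal cone to $\Gamma$.

**Lemma 2.1** ([8, Chapter III]). *Let $\Gamma\subset H$ be closed and convex, $y_0\in\Gamma$ and $g\in L^2(0,T;H)$. The problem $\dot y+N_\Gamma(y)\ni g$, $y(0)=y_0$, has a unique absolutely continuous solution. The solutions for $g$ and $\tilde g$ satisfy $\|y(t)-\tilde y(t)\|\le\int_0^t\|g-\tilde g\|$.*

A *compact flow* $(X,\phi)$ is a continuous action of $\mathbb R$ on a nonempty compact metric space $(X,d_X)$. Its *rest set* consists of the points fixed by every $\phi_t$.

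The flow is *chain transitive* if any $p,q\in X$ are joined by an $(\varepsilon,T)$-chain for all $\varepsilon,T>0$. Such a chain is a finite list of at least two points, running from $p$ to $q$, in which each point after the first lies within $\varepsilon$ of the image of its predecessor under some $\phi_t$ with $t\ge T$.

A map $\zeta:[0,\infty)\to X$ is an *asymptotic pseudo-orbit* if

$$\lim_{s\to\infty}\ \sup_{0\le t\le\ell}d_X\big(\zeta(s+t),\phi_t\zeta(s)\big)=0\qquad\forall\ell>0 .$$

Its set of cluster points as $s\to\infty$ is denoted by $\omega(\zeta)$.

**Lemma 2.2** (cf. [5, 12]). *Let $(X,\phi)$ be a compact flow.*

*(i) If $\zeta$ is an asymptotic pseudo-orbit, then $\omega(\zeta)$ is invariant and the flow on it is chain transitive.*

*(ii) If $(X,\phi)$ is chain transitive, there is an asymptotic pseudo-orbit with $\omega(\zeta)=X$ of the form $\zeta(s)=\phi_{s-T_i}p_i$ on $[T_i,T_{i+1})$. Here $T_{i+1}-T_i\to\infty$, and the jumps at the times $T_i$ tend to zero.*

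*Proof.* (i) If $\zeta(s_j)\to p$ with $s_j\to\infty$, then $\zeta(s_j+t)\to\phi_tp$ for every real $t$. This gives invariance. Replacing $\zeta(s)$ by a nearest point of $\omega(\zeta)$ gives an asymptotic pseudo-orbit inside $\omega(\zeta)$ with the same limit set. Choose large times $s$ and $s'\ge s+T$ at which it is close to $p$ and $q$, respectively. Cutting $[s,s']$ into pieces of length between $T$ and $2T$ yields the required chain.

(ii) Take a sequence $\{q_i\}$ with every tail dense, join $q_i$ to $q_{i+1}$ by a $(1/i,i)$-chain, and concatenate the orbit segments. $\square$

**Lemma 2.3** (Bebutov–Kakutani [14]). *If the rest set of a compact flow is homeomorphic to a subset of $\mathbb R$, there is a continuous $\rho_0:X\to[0,1]$ such that $p\mapsto(\rho_0(\phi_tp))_{t\in\mathbb R}$ is injective.*

**Lemma 2.4** (Keller [15]). *Every infinite-dimensional compact convex subset of a Hilbert space is homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$.*

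## 3. MAIN RESULTS

The following conditions are in force throughout.

**Conditions A**

- (A1) $f_1(x,\cdot)$ and $f_2(x,\cdot)$ are convex and lower semicontinuous for every $x\in H$.
- (A2) $f_1(x,y)+f_1(y,x)\le-\beta\|x-y\|^2$ for some $\beta>0$, and $G(x)=\partial_2f_1(x,x)$ is single-valued and Lipschitz on $H$.
- (A3) $f_2(\cdot,y)$ is weakly upper semicontinuous for every $y\in H$.
- (A4) $\Gamma\ne\emptyset$, and $f_2(y,p)\le0$ for all $y\in C$ and $p\in\Gamma$.
- (A5) $f_2(x,z)\le f_2(x,y)+f_2(y,z)+L(\|x-y\|^2+\|y-z\|^2)$ on $H$, for some $L>0$.

**Conditions B**

- (B1) $\alpha_k,\sigma_k>0$, $\alpha_k\to0$, $\sigma_k\to0$ and $\sum_k(\alpha_k+\sigma_k)=\infty$.
- (B2) $\mu\in(0,1)$, $\tau\in(0,1]$, $0\le\vartheta_k\le\vartheta<1$ and $\tau(1-\vartheta+2\vartheta^2)<\frac{3-\mu}{2}(1-\vartheta)^2$.

For a solvable problem, the hypotheses of [4] imply these. In particular, (B2) holds when $\tau\le\frac12$ and $\vartheta\le\frac13$. It has the form familiar from inertial Krasnoselskii–Mann iterations [17].

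**Algorithm 3.1** ([4]). **Initialization:** Choose $x_0,x_1\in H$, $\gamma>0$, $\lambda_1>0$ and a summable sequence $\psi_k\ge0$.

**Step 1.** $u_k=\sigma_kx_0+(1-\sigma_k)x_k+\vartheta_k(x_k-x_{k-1})$.

**Step 2.** $y_k=\operatorname{argmin}_{y\in C}\{\lambda_kf_2(u_k,y)+\frac12\|y-u_k\|^2\}$.

**Step 3.** $z_k=\operatorname{argmin}_{y\in C}\{\lambda_kf_2(y_k,y)+\frac12\|y-u_k\|^2\}$.

**Step 4.** $x_{k+1}=(1-\tau)u_k+\tau(z_k-\alpha_k\gamma G(z_k))$.

With $\chi_k=f_2(u_k,z_k)-f_2(u_k,y_k)-f_2(y_k,z_k)$, set

$$\lambda_{k+1}=\min\Big\{\lambda_k+\psi_k,\ \frac{\mu(\|u_k-y_k\|^2+\|z_k-y_k\|^2)}{2\chi_k}\Big\},$$

omitting the second entry if $\chi_k\le0$.

By (A1), (A3), (A4) and Minty's lemma, $\Gamma=\{p\in C:f_2(y,p)\le0\ \forall y\in C\}$. Hence $\Gamma$ is closed and convex. The operator $G$ is $\beta$-strongly monotone, and (1.2) has a unique solution $\bar x$, characterized by $-G(\bar x)\in N_\Gamma(\bar x)$.

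For $\theta\in[0,1]$ put

$$F_\theta(x)=(1-\theta)G(x)+\theta(x-x_0),\qquad V=F_1-F_0,\qquad \nu=\min\{\beta,1\}.$$

Each $F_\theta$ is $\nu$-strongly monotone.

Let $t_k=1+\vartheta_k+\vartheta_k\vartheta_{k+1}+\cdots$. Then $t_k=1+\vartheta_kt_{k+1}$ and $1\le t_k\le\bar t:=(1-\vartheta)^{-1}$. Define

$$a_k=\tau\gamma\alpha_k,\qquad r_k=\frac{\sigma_k}{a_k+\sigma_k},\qquad h_k=t_{k+1}(a_k+\sigma_k),\qquad s_k=\sum_{j<k}h_j .$$

Thus $h_k\to0$ and $s_k\to\infty$.

Let $\mathcal U$ be the set of measurable *controls* $r:\mathbb R\to[0,1]$, with the weak\* topology of $L^\infty(\mathbb R)$. It is compact and metrizable, and the shifts $S_tr=r(t+\cdot)$ form a compact flow on it. The *control of the algorithm*, $\hat r$, equals $r_k$ on $[s_k,s_{k+1})$ and $0$ on $(-\infty,0)$.

We write $\mathcal K$ for the set of strong cluster points of $\{x_k\}$. The letter $M$ denotes constants that may change from line to line.

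The first lemma is the usual extragradient estimate. The step-size argument follows [4, 16].

**Lemma 3.2.** *Let $0<\kappa<(1-\mu)/2$. For all large $k$ and all $p\in\Gamma$,*

$$\|z_k-p\|^2\le\|u_k-p\|^2-\kappa\|u_k-z_k\|^2. \tag{3.1}$$

*If $k_j\to\infty$, $u_{k_j}\rightharpoonup u$ and $u_{k_j}-z_{k_j}\to0$, then $u\in\Gamma$.*

*Proof.* By (A5), $\lambda_k\ge\min\{\lambda_1,\mu/(2L)\}$. Also $\lambda_k-\sum_{j<k}\psi_j$ is nonincreasing. Hence $\lambda_k$ has a positive limit.

For $y\in C$, Steps 2 and 3 give

$$\begin{aligned}\lambda_k\big(f_2(u_k,z_k)-f_2(u_k,y_k)\big)&\ge\langle u_k-y_k,z_k-y_k\rangle,\\ \lambda_k\big(f_2(y_k,y)-f_2(y_k,z_k)\big)&\ge\langle u_k-z_k,y-z_k\rangle .\end{aligned}$$

Adding these and using the rule for $\lambda_{k+1}$, we obtain for large $k$

$$\|z_k-y\|^2\le\|u_k-y\|^2-2\kappa\big(\|u_k-y_k\|^2+\|z_k-y_k\|^2\big)+2\lambda_kf_2(y_k,y). \tag{3.2}$$

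Taking $y=p$ and using (A4) proves (3.1). Along the given subsequence, the same choice shows that $u_{k_j}-y_{k_j}\to0$. Thus $y_{k_j}\rightharpoonup u\in C$. Now (3.2) gives $\liminf_jf_2(y_{k_j},y)\ge0$ for each $y\in C$, and (A3) yields $u\in\Gamma$. $\square$

Put

$$d_k=x_k-x_{k-1},\quad q_k=\tau(u_k-z_k),\quad \xi_k=x_k+(t_k-1)d_k,\quad \Delta_k=(\|d_k\|^2+\|q_k\|^2)^{1/2}.$$

**Lemma 3.3.** *There are $\eta,c,M>0$ and $k_0$ such that $D_k(p)=\|\xi_k-p\|^2+\eta t_k\|d_k\|^2$ satisfies, for all $p\in\Gamma$ and $k\ge k_0$,*

$$D_{k+1}(p)\le(1-\nu h_k)D_k(p)-2h_k\langle F_{r_k}(p),\xi_k-p\rangle-c\Delta_k^2+Mh_k^2(1+\|p\|^2). \tag{3.3}$$

*The sequences $\{x_k\}$, $\{\xi_k\}$, $\{u_k\}$ and $\{z_k\}$ are bounded.*

*Proof.* By (B2), we can choose $\kappa$ in Lemma 3.2 so that $\delta:=(1+\kappa)/\tau>\bar t+2\vartheta^2\bar t^{\,2}$. Inequality (3.1) then reads $2\langle q_k,u_k-p\rangle\ge\delta\|q_k\|^2$.

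Write $t_+=t_{k+1}$ and $g_k=(1-r_k)G(z_k)+r_k(x_k-x_0)$. The algorithm gives

$$\begin{gathered}d_{k+1}=\vartheta_kd_k-q_k-(a_k+\sigma_k)g_k,\qquad \xi_{k+1}=\xi_k-t_+q_k-h_kg_k,\\ \xi_k-u_k=(t_+-1)\vartheta_kd_k+\sigma_k(x_k-x_0).\end{gathered}\tag{3.4}$$

Let $Q=1+\|p\|+\|\xi_k-p\|$ and $\varepsilon=h_kQ\Delta_k+h_k\Delta_k^2+h_k^2Q^2$. With constants independent of $k$ and $p$,

$$\|x_k-\xi_k\|+\|z_k-\xi_k\|+\|g_k-F_{r_k}(\xi_k)\|=O(\Delta_k+h_kQ),\qquad \|g_k\|=O(Q+\Delta_k).$$

Expanding the square in (3.4), we therefore get

$$\begin{aligned}\|\xi_{k+1}-p\|^2={}&\|\xi_k-p\|^2-2h_k\langle F_{r_k}(\xi_k),\xi_k-p\rangle-2t_+\langle q_k,u_k-p\rangle\\&-2t_+(t_+-1)\vartheta_k\langle q_k,d_k\rangle+t_+^2\|q_k\|^2+O(\varepsilon).\end{aligned}$$

We have $(t_+-1)\vartheta_k\le\vartheta^2\bar t$ and $2\bar t\|q_k\|\|d_k\|\le\bar t^{\,2}\|q_k\|^2+\|d_k\|^2$. Hence the three terms containing $q_k$ sum to at most

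$$-t_+(\delta-\bar t-\vartheta^2\bar t^{\,2})\|q_k\|^2+\vartheta^2\bar t\,\|d_k\|^2 .$$

By convexity, $\|\vartheta_kd_k-q_k\|^2\le\vartheta_k\|d_k\|^2+\bar t\|q_k\|^2$. Thus

$$t_+\|d_{k+1}\|^2\le(t_k-1)\|d_k\|^2+t_+\bar t\,\|q_k\|^2+O(\varepsilon).$$

Choose $\eta$ with $\vartheta^2\bar t<\eta<(\delta-\bar t-\vartheta^2\bar t^{\,2})/\bar t$. Combining these estimates with strong monotonicity gives, for some $c>0$,

$$D_{k+1}(p)\le D_k(p)-2\nu h_k\|\xi_k-p\|^2-2h_k\langle F_{r_k}(p),\xi_k-p\rangle-3c\Delta_k^2+O(\varepsilon).$$

For large $k$, Young's inequality bounds the last term by $c\Delta_k^2+\nu h_k\|\xi_k-p\|^2+Mh_k^2(1+\|p\|^2)$. Also $\nu h_k\eta t_k\|d_k\|^2\le c\Delta_k^2$ for large $k$. This proves (3.3).

For fixed $p$, it follows that $D_{k+1}(p)\le(1-\nu h_k/2)D_k(p)+Mh_k$. So $\{D_k(p)\}$ is bounded. This bounds $\{\xi_k\}$, $\{x_k\}$ and $\{u_k\}$, and (3.1) bounds $\{z_k\}$. $\square$

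For $r\in\mathcal U$, consider the inclusion

$$\dot y(s)+F_{r(s)}(y(s))+\mathbf n(s)=0,\qquad \mathbf n(s)\in N_\Gamma(y(s))\quad\text{a.e.} \tag{3.5}$$

**Lemma 3.4.** *Inclusion (3.5) has exactly one bounded solution $Y_r$ on $\mathbb R$. These solutions are bounded and Lipschitz uniformly in $r$. The map $\Pi:\mathcal U\to\Gamma$, $\Pi(r)=Y_r(0)$, is continuous into the norm topology, and $Y_r(t)=\Pi(S_tr)$.*

*Proof.* Lemma 2.1 and Picard iteration give a unique forward solution from each point of $\Gamma$. The function $t\mapsto\langle\mathbf n(s),y(t)\rangle$ is maximal at $t=s$. So $\langle\mathbf n,\dot y\rangle=0$ a.e., and hence $\|\dot y\|\le\|F_r(y)\|$. By strong monotonicity, the distance between two solutions decays at least like $e^{-\nu s}$. Moreover,

$$\tfrac12\tfrac{d}{ds}\|y-\bar x\|^2\le-\nu\|y-\bar x\|^2+\|x_0-\bar x\|\,\|y-\bar x\|,$$

so the ball of radius $\|x_0-\bar x\|/\nu$ about $\bar x$ is forward invariant. The solutions starting from $\bar x$ at time $-j$ therefore converge, locally uniformly, to a bounded solution on $\mathbb R$. The decay estimate makes it unique, and uniqueness gives $Y_r(t)=\Pi(S_tr)$.

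Let $r^j\to r$ and put $g_j=\langle V(Y_r),Y_{r^j}-Y_r\rangle$. Subtracting the two inclusions and integrating gives

$$\|\Pi(r^j)-\Pi(r)\|^2\le-2\int_{-\infty}^0e^{2\nu s}(r^j-r)g_j\,ds .$$

The $g_j$ are uniformly bounded and uniformly Lipschitz. So $\{e^{2\nu s}g_j\}$ is relatively compact in $L^1(-\infty,0)$, and the integral tends to zero. $\square$

The lower level supplies only weak information about the iterates, and the controls converge only weakly. The next proof overcomes this by combining Helly's selection theorem with Opial's argument.

**Lemma 3.5.** $\|x_k-\Pi(S_{s_k}\hat r)\|\to0$.

*Proof.* Otherwise there are $k_j\to\infty$ such that $r^j:=S_{s_{k_j}}\hat r\to r$ and $\inf_j\|x_{k_j}-\Pi(r)\|>0$. Fix $\ell>0$. For $s\in[-\ell,0]$, let $k=k(j,s)$ be the index with $s_k\le s_{k_j}+s<s_{k+1}$. Write $\xi^j(s)$, $\Delta^j(s)$, $h^j(s)$ for $\xi_k$, $\Delta_k$, $h_k$.

*Step 1: along a subsequence, $\xi^j(s)$ converges weakly to a point of $\Gamma$ for almost every $s$.* By Lemma 3.3, for each $p\in\Gamma$ and $k\ge k_0$,

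$$D_{k+1}(p)\le D_k(p)+M_ph_k-c\Delta_k^2. \tag{3.6}$$

Summing over the window gives $\int_{-\ell}^0(\Delta^j)^2\le M(1+\ell)\sup h^j\to0$. After passing to a subsequence, $\Delta^j(s)\to0$ for almost every $s$. For such $s$, (3.4) and Lemma 3.2 show that all weak cluster points of $\{\xi^j(s)\}$ lie in $\Gamma_0=\Gamma\cap H_0$. Here $H_0$ is the closed span of $\{\xi_k\}$, so $\Gamma_0$ is separable.

By (3.6), the functions

$$s\mapsto D_{k(j,s)}(p)-M_p(s_{k(j,s)}-s_{k_j})$$

are nonincreasing and uniformly bounded on $[-\ell,0]$. Apply Helly's theorem and a diagonal argument. Along a further subsequence, $D_{k(j,s)}(p)$ converges for every $s$ and every $p$ in a countable dense subset of $\Gamma_0$. Taking differences and using density, we see that $\langle\xi^j(s),p-p'\rangle$ converges for all $p,p'\in\Gamma_0$. If $p$ and $p'$ are two weak cluster points, this gives $\|p-p'\|^2=0$. Step 1 follows.

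*Step 2: comparison with $y=Y_r$.* Let $\tilde\xi^j(s)$ and $\tilde D^j(s,p)$ be the piecewise linear interpolants of $\xi_k$ and $D_k(p)$ at the nodes $s_k-s_{k_j}$. Then $\tilde D^j(s,p)=\|p\|^2-2\langle\tilde\xi^j(s),p\rangle+\tilde D^j(s,0)$. Hence $W_j(s)=\tilde D^j(s,y(s))$ is Lipschitz and, with $k=k(j,s)$,

$$W_j'=\frac{D_{k+1}(y)-D_k(y)}{h_k}-2\langle\dot y,\tilde\xi^j-y\rangle\quad\text{a.e.}$$

By (3.4) and boundedness, $\|\tilde\xi^j-\xi^j\|+|W_j-D_k(y)|\le M(\Delta^j+h^j)$. Also $F_{r^j}(y)+\dot y=(r^j-r)V(y)-\mathbf n$. Thus (3.3) gives

$$W_j'+\nu W_j\le2\langle\mathbf n,\xi^j-y\rangle-2(r^j-r)\langle V(y),\xi^j-y\rangle+M(\Delta^j+h^j).$$

Multiply by $e^{\nu s}$ and integrate over $[-\ell,0]$. By Step 1 and dominated convergence, the first term has a nonpositive limit. For the same reason, $\langle V(y),\xi^j-y\rangle$ converges in $L^1$. Since $r^j-r\to0$ weakly\*, the second term tends to zero. So does the third.

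Along the subsequence we therefore have

$$\limsup_jD_{k_j}(\Pi(r))\le Me^{-\nu\ell},$$

with $M$ independent of $\ell$. Since $\|x_k-p\|^2\le MD_k(p)$, a large $\ell$ gives a contradiction. $\square$

From now on, all parameters other than the weights $\alpha_k,\sigma_k$ are fixed. We shall construct weights of either of two kinds.

- **(W1)** The sequences $\alpha_k,\sigma_k\in(0,1)$ decrease to zero, $\sum\alpha_k=\infty$, and $\sigma_{k+1}\le(1-c_0\alpha_k)\sigma_k$ for a prescribed $c_0>0$.
- **(W2)** The sequence $\{\alpha_k\}$ is a prescribed positive null sequence with $\sum\alpha_k=\infty$.

Kind (W1) meets every requirement that [4] places on the weights, except $\sigma_k/\alpha_k\to0$.

Given $0<c_1<c_2<\infty$, put $\theta_i=c_i/(c_i+\tau\gamma)$. Then $r_k\in[\theta_1,\theta_2]$ means exactly that $c_1\le\sigma_k/\alpha_k\le c_2$.

**Lemma 3.6.** *Let $(X,\phi)$ be a chain transitive compact flow, and let $\Phi:X\to\mathcal U$ be continuous with $\Phi\circ\phi_t=S_t\circ\Phi$. There are weights of kind (W1) and an asymptotic pseudo-orbit $\zeta$ with $\omega(\zeta)=X$ such that*

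$$\|x_k-\Pi\Phi(\zeta(s_k))\|\to0 .$$

*If every $\Phi(p)$ takes values in $[\theta_1,\theta_2]$, the weights may be of either kind and may be chosen with $c_1\le\sigma_k/\alpha_k\le c_2$.*

*Proof.* Take $\zeta$ from Lemma 2.2(ii), and define $r(s)=\Phi(p_i)(s-T_i)$ on $[T_i,T_{i+1})$. We claim that $S_sr-\Phi(\zeta(s))\to0$ weakly\*.

For large $s$, a window $[s-\ell,s+\ell]$ meets at most two orbit segments. On the part belonging to the segment that contains $s$, the two controls agree. On the other part, $S_sr$ equals $\Phi(p')$ for a point $p'$ with $d_X(p',\zeta(s))\to0$. The indicators of subintervals of $[-\ell,\ell]$ form a compact set in $L^1$, so the claim follows from the uniform continuity of $\Phi$.

By Lemmas 3.4 and 3.5, it remains to find weights with $S_s(\hat r-r)\to0$ weakly\*.

*Kind (W2).* Define $s_{k+1}$ and $\sigma_k$ successively by

$$\int_{s_k}^{s_{k+1}}(1-r)=t_{k+1}a_k,\qquad t_{k+1}\sigma_k=\int_{s_k}^{s_{k+1}}r .$$

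Then $h_k=s_{k+1}-s_k\le\bar ta_k/(1-\theta_2)\to0$, and $r_k$ is the mean of $r$ on $[s_k,s_{k+1}]$. All the assertions follow.

*Kind (W1).* On $[\sqrt{i-1},\sqrt i)$, let $\rho$ be the mean of $r$, projected onto $[\varepsilon/\sqrt i,1-\varepsilon/\sqrt i]$. Here $\varepsilon\in(0,\frac12)$. When $r$ takes values in $[\theta_1,\theta_2]$, choose $\varepsilon$ so small that the projection has no effect. Then $S_s(\rho-r)\to0$ weakly\* and $\int_0^\infty(1-\rho)=\infty$.

Let $K=2c_0/(\tau\gamma)$ and $0<m_1<\min\{1,\tau\gamma,1/K\}$. Starting from $s_1=0$, define

$$r_k=\rho(s_k),\qquad s_{k+1}=s_k+t_{k+1}m_k,\qquad m_{k+1}=\frac{m_k}{1+Km_k}\min\Big\{\frac{r_k}{r_{k+1}},\frac{1-r_k}{1-r_{k+1}}\Big\}.$$

Put $\sigma_k=r_km_k$ and $a_k=(1-r_k)m_k$. At step $k$, each of $m_k,\sigma_k,a_k$ is multiplied by a factor at most

$$(1+Km_k)^{-1}\le1-Km_k/2\le1-c_0\alpha_k .$$

If $\{s_k\}$ were bounded, $r_k$ would eventually be constant. Then $1/m_{k+1}=1/m_k+K$ for large $k$, which forces $\sum m_k=\infty$. Hence $s_k\to\infty$.

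The same factor gives $h_k\le Me^{-Ks_k/(2\bar t)}$. The functions $\hat r$ and $\rho$ differ only on steps containing one of the points $\sqrt i$, and these steps have finite total length. Therefore $\hat r-\rho\in L^1(0,\infty)$. This gives $S_s(\hat r-r)\to0$ weakly\* and $\sum t_{k+1}a_k=\int_0^\infty(1-\hat r)=\infty$. $\square$

Let $\Sigma^0_t$ and $\Sigma^1_t$ be the semigroups on $\Gamma$ generated by (3.5) with $r\equiv0$ and $r\equiv1$. They describe the upper level alone and the anchor alone.

**Theorem 3.7.** *Under Conditions A and B, the following hold.*

*(i) The sequence $\{x_k\}$ is relatively compact in norm. Its cluster set is $\mathcal K=\Pi(\hat\Omega)$, where $\hat\Omega$ is the $\omega$-limit set of $\hat r$ under the shift.*

*(ii) A set is the cluster set for some weights satisfying (B1) if and only if it equals $\Pi(\Omega)$ for a nonempty compact shift-invariant set $\Omega\subset\mathcal U$ on which the shift is chain transitive. The weights can always be taken of kind (W1).*

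*(iii) There is a largest cluster set, $\mathcal A=\Pi(\mathcal U)$. It is the smallest nonempty closed subset of $\Gamma$ that is forward invariant under both $\Sigma^0$ and $\Sigma^1$.*

*Proof.* Part (i) follows from Lemmas 3.4 and 3.5 and $h_k\to0$. In (ii), necessity follows from (i) and Lemma 2.2(i). Sufficiency is Lemma 3.6 with $\Phi$ the inclusion of $\Omega$ in $\mathcal U$.

For (iii), take a sequence of controls with every tail dense in $\mathcal U$, and concatenate the restriction of its $i$-th term to $[-i,i]$ for $i=1,2,\dots$. The resulting control has $\omega$-limit set $\mathcal U$. So $\mathcal U$ is chain transitive, and $\mathcal A$ is a cluster set containing all the others.

Appending a constant piece to the past of a control shows that $\mathcal A$ is invariant under both semigroups. Any nonempty closed invariant set contains $\bar x=\lim_{t\to\infty}\Sigma^0_ty$. It therefore contains $\Pi(r)$ whenever $r$ is the indicator of a finite union of bounded intervals. Such controls are dense in $\mathcal U$. $\square$

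For $p\in\Gamma$, let $I_p=\{\theta\in[0,1]:-F_\theta(p)\in N_\Gamma(p)\}$. This is a closed interval, possibly empty. Each $\theta$ belongs to $I_p$ for exactly one point $p=p_\theta$. In particular, $p_0=\bar x$ and $p_1=P_\Gamma x_0$.

**Corollary 3.8.** *We have $x_k\to p$ if and only if $p\in\Gamma$ and $\operatorname{dist}\big(\frac1\ell\int_s^{s+\ell}\hat r,\ I_p\big)\to0$ as $s\to\infty$, for every $\ell>0$. In particular, if $\sigma_k/\alpha_k\to c\in[0,\infty)$, then $x_k\to p_{c/(c+\tau\gamma)}$.*

*Proof.* The equality $\mathcal K=\{p\}$ holds exactly when $Y_r\equiv p$ for every $r\in\hat\Omega$. This means that every such $r$ takes values in $I_p$ almost everywhere. Since $I_p$ is a closed interval, it is equivalent that all interval means of these controls lie in $I_p$. By compactness of $\mathcal U$, this is the stated condition. $\square$

Call the problem *affine* if $\Gamma=\bar x+H_\Gamma$ for a closed subspace $H_\Gamma$, and $G$ is affine. In that case put

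$$B=P_{H_\Gamma}G'|_{H_\Gamma},\qquad v=P_\Gamma x_0-\bar x .$$

The *rank* of the problem, with its anchor, is $\dim\operatorname{span}\{v,Bv,B^2v,\dots\}$. The curve $\bar x+e^{-tB}v$ is the upper-level trajectory from $P_\Gamma x_0$, and the rank is the dimension that it spans.

For $\tilde y=y-\bar x$, inclusion (3.5) becomes $\dot{\tilde y}=-(1-r)B\tilde y-r(\tilde y-v)$. Variation of constants gives

$$\Pi(r)-\bar x=\int_0^\infty r(-s)e^{-R(s)}\,e^{-(s-R(s))B}v\,ds,\qquad R(s)=\int_{-s}^0r . \tag{3.7}$$

**Theorem 3.9.** *For an affine problem, the largest cluster set is*

$$\mathcal A=\bar x+\overline{\operatorname{conv}}\,\{e^{-tB}v:t\ge0\}.$$

*Its dimension equals the rank. If the rank is infinite, $\mathcal A$ is homeomorphic to the Hilbert cube.*

*Proof.* The weight $r(-s)e^{-R(s)}$ in (3.7) has integral at most one, and $e^{-tB}v\to0$ as $t\to\infty$. This proves the inclusion "$\subset$".

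Conversely, $\mathcal A-\bar x$ is closed and contains $v$. By Theorem 3.7(iii), it is invariant under $w\mapsto e^{-tB}w$ and $w\mapsto v+e^{-t}(w-v)$. Let $m\ge2$, let $0\le T_1\le\dots\le T_m$, and let $b_i>0$ have sum one. Then

$$\sum_{i=1}^mb_ie^{-T_iB}v=e^{-T_1B}\Big(b_1v+(1-b_1)\sum_{i=2}^m\frac{b_i}{1-b_1}e^{-(T_i-T_1)B}v\Big).$$

By induction on $m$, every convex combination of points of the orbit lies in $\mathcal A-\bar x$.

Finally, the orbit and the vectors $B^jv$ have the same closed span, and $0\in\mathcal A-\bar x$. This gives the dimension, and Lemma 2.4 gives the last assertion. $\square$

For a control with values in $[\theta_1,\theta_2]$, define

$$\mathcal L_r(w)=\int_0^\infty r(-s)\,e^{-R(s)-w(s-R(s))}\,ds,\qquad\operatorname{Re}w>0 .$$

The spectrum of the complexification of $B$ lies in $\{\operatorname{Re}w\ge\beta\}$. So (3.7) says that $\Pi(r)-\bar x=\mathcal L_r(B)v$ in the holomorphic functional calculus.

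**Lemma 3.10.** *Among controls with values in $[\theta_1,\theta_2]$, the function $\mathcal L_r$ determines $r$ almost everywhere on $(-\infty,0)$. For an affine problem of infinite rank, so does the single point $\Pi(r)$.*

*Proof.* The map $A(s)=s-R(s)$ is an increasing bijection of $[0,\infty)$. Let $\mathsf P$ be the image under $A$ of the probability measure $r(-s)e^{-R(s)}ds$. Then $\mathcal L_r$ is the Laplace transform of $\mathsf P$, and so it determines $\mathsf P$. Since $\mathsf P((A(s),\infty))=e^{-R(s)}$, we have

$$A^{-1}(t)=t-\log\mathsf P((t,\infty)).$$

Thus $\mathsf P$ determines $A$, and $r(-s)=1-A'(s)$ almost everywhere.

Suppose that $\Pi(r)=\Pi(r')$ but $\mathcal L_r\ne\mathcal L_{r'}$. The difference $\mathcal L_r-\mathcal L_{r'}$ has finitely many zeros on the compact spectrum of $B$. So it equals $Pg$, where $P$ is a nonzero polynomial and $g$ is holomorphic with no zero on that spectrum. Since $g(B)$ is invertible, $P(B)v=0$. Hence the rank is finite. $\square$

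We say that the iterates *reproduce* a compact flow $(X,\phi)$ if there are a topological embedding $\iota:X\to H$ and an asymptotic pseudo-orbit $\zeta$ with $\omega(\zeta)=X$ such that

$$\|x_k-\iota(\zeta(s_k))\|\to0 .$$

Then $\mathcal K=\iota(X)$, and the iterates follow the flow in the clock $s_k$:

$$x_{k_j}\to\iota(p),\quad s_{l_j}-s_{k_j}\to t,\quad k_j\to\infty\quad\Longrightarrow\quad x_{l_j}\to\iota(\phi_tp). \tag{3.8}$$

**Theorem 3.11.** *Fix an affine problem of infinite rank and numbers $0<c_1<c_2$. For a compact flow $(X,\phi)$, the following are equivalent.*

*(a) The flow is chain transitive, and its rest set is homeomorphic to a (possibly empty) subset of $\mathbb R$.*

*(b) Algorithm 3.1 reproduces the flow on the fixed problem, with weights satisfying $c_1\le\sigma_k/\alpha_k\le c_2$. The weights may be taken of either kind, (W1) or (W2).*

*(c) Algorithm 3.1 reproduces the flow for some problem and some parameters satisfying Conditions A and B.*

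*Proof.* (a)$\Rightarrow$(b). Take $\rho_0$ from Lemma 2.3 and rescale it into $[\theta_1,\theta_2]$. Define

$$\Phi(p)(s)=\frac1{\sqrt\pi}\int_{\mathbb R}e^{-(t-s)^2}\rho_0(\phi_tp)\,dt .$$

The map $\Phi$ is continuous and satisfies $\Phi\circ\phi_t=S_t\circ\Phi$. Each $\Phi(p)$ is real-analytic, with values in $[\theta_1,\theta_2]$.

Suppose that $\Pi\Phi(p)=\Pi\Phi(q)$. By Lemma 3.10, $\Phi(p)=\Phi(q)$ on $(-\infty,0)$, and by analyticity the same holds on $\mathbb R$. Hence

$$\int_{\mathbb R}e^{2st}e^{-t^2}\big(\rho_0(\phi_tp)-\rho_0(\phi_tq)\big)\,dt=0\qquad\forall s\in\mathbb R .$$

Uniqueness of the two-sided Laplace transform gives $\rho_0(\phi_tp)=\rho_0(\phi_tq)$ for all $t$, so $p=q$. Thus $\iota=\Pi\Phi$ is an embedding, and Lemma 3.6 gives (b).

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Chain transitivity follows from Lemma 2.2(i). Let $q$ be a rest point. Choose $k_j\to\infty$ with $x_{k_j}\to\iota(q)$ and $S_{s_{k_j}}\hat r\to r$. By (3.8) and Lemma 3.5, $Y_r\equiv\iota(q)$. Hence $\iota(q)=p_\theta$ for some $\theta$.

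It now suffices to show that $p\mapsto\|p-x_0\|$ is injective on $\{p_\theta:0\le\theta\le1\}$. Let $p=p_\theta$ and $p'=p_{\theta'}$ with $\theta\ne\theta'$. Multiply the inequalities

$$\langle F_\theta(p),p-p'\rangle\le0,\qquad\langle F_{\theta'}(p'),p'-p\rangle\le0$$

by $1-\theta'$ and $1-\theta$, respectively, and add. Monotonicity of $G$ gives

$$(1-\theta')\theta\,\langle p-x_0,p-p'\rangle+(1-\theta)\theta'\,\langle p'-x_0,p'-p\rangle\le0 .$$

If $\|p-x_0\|=\|p'-x_0\|$, both inner products equal $\frac12\|p-p'\|^2$. The two coefficients have positive sum, so $p=p'$. $\square$

For regular flows, finitely many dimensions suffice. Call a compact flow *Lipschitz* if, for some $\Lambda>0$,

$$d_X(\phi_tp,\phi_tq)\le\Lambda e^{\Lambda|t|}d_X(p,q)\qquad\forall p,q\in X,\ t\in\mathbb R .$$

**Theorem 3.12.** *Let $(X,\phi)$ be a chain transitive Lipschitz compact flow with at most countably many rest points. Let $X$ have upper box dimension $d$, let $n>2d$ be an integer, and let $0<c_1<c_2$.*

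*There is $b_*>0$ such that almost every $(b_1,\dots,b_n)\in(b_*,\infty)^n$ has the following property. On every affine problem of rank $n$ for which $B$ has eigenvalues $b_1,\dots,b_n$ on $\operatorname{span}\{v,Bv,\dots\}$, Algorithm 3.1 reproduces the flow. The weights may be of either kind, with $c_1\le\sigma_k/\alpha_k\le c_2$.*

*Proof.* The Hausdorff dimension of $X\times X$ is at most $2d<n$. So every Lipschitz image in $\mathbb R^n$ of a subset of $X\times X$ is Lebesgue null.

*Step 1: a Lipschitz function that separates pasts.* Let $Z$ be a compact set of pairs of distinct points. Let $O_Z$ consist of the Lipschitz functions $\rho:X\to\mathbb R$ such that each $(p,q)\in Z$ satisfies $\rho(\phi_tp)\ne\rho(\phi_tq)$ for some $t\le0$. By compactness, $O_Z$ is open in the Banach space of Lipschitz functions.

Suppose that $p\ne q$ and $p$ is not a rest point. The set of $t$ with $\phi_tp\in\{p,q\}$ is countable. So there are $T_1,\dots,T_n\le0$ such that the points $\phi_{T_i}p$ are distinct and differ from all the points $\phi_{T_j}q$. Choose Lipschitz functions $\varphi_i$ equal to $1$ near $\phi_{T_i}p$ and to $0$ near the other listed points.

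Let $Z$ be a sufficiently small compact neighbourhood of $(p,q)$. For a given Lipschitz $\rho$, consider the Lipschitz map

$$Z\ni(p',q')\mapsto\big(\rho(\phi_{T_i}p')-\rho(\phi_{T_i}q')\big)_{i=1}^n .$$

Adding $\sum\varepsilon_i\varphi_i$ to $\rho$ translates this map by $(\varepsilon_1,\dots,\varepsilon_n)$. Its image is null, so arbitrarily small translations avoid the origin. Hence $O_Z$ is dense. The same argument applies with $p$ and $q$ exchanged.

If $Z$ is a single pair of distinct rest points, $O_Z$ is clearly dense. Countably many of the sets $Z$ considered cover all pairs of distinct points. Baire's theorem gives a function $\rho$ in all the corresponding $O_Z$. Rescale it into $[\theta_1,\theta_2]$, and put $\Phi(p)(s)=\rho(\phi_sp)$.

*Step 2: choice of the eigenvalues.* For $z=(p,q)$ with $p\ne q$, set

$$g(w;z)=\mathcal L_{\Phi(p)}(w)-\mathcal L_{\Phi(q)}(w).$$

By Step 1 and Lemma 3.10, this holomorphic function of $w$ is not identically zero.

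In the integral defining $\mathcal L_{\Phi(p)}$, both $r(-s)$ and $R(s)$ are Lipschitz in $p$ with constant $Me^{\Lambda s}$. The exponent has real part at most $-(1-\theta_2)s\operatorname{Re}w$. Put $b_*=\Lambda/(1-\theta_2)$. Then $g$ is Lipschitz in $z$, locally uniformly on $\{\operatorname{Re}w>b_*\}$. By Cauchy's estimates, the same holds for each $w$-derivative $g^{(j)}$.

Every zero $b>b_*$ of $g(\cdot;z)$ has finite order. So there are integers $j\ge0$ and $m\ge1$, and a compact interval $J\subset(b_*,\infty)$ with rational endpoints, such that

$$b\in J,\qquad g^{(j)}(b;z)=0,\qquad |g^{(j+1)}(\cdot;z)|\ge1/m\ \text{ on }J. \tag{3.9}$$

Fix $(j,m,J)$. On the set of $z$ for which (3.9) has a solution, the solution $b(z)$ is unique. It is Lipschitz in $z$, because

$$|b(z)-b(z')|\le m\,\big|g^{(j)}(b(z');z)-g^{(j)}(b(z');z')\big| .$$

Consider the tuples $(b_1,\dots,b_n)$ whose entries are all zeros of one function $g(\cdot;z)$. They lie in countably many Lipschitz images of subsets of $X\times X$, and so they form a null set.

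Choose a tuple outside this set, with distinct entries. Since $v$ is cyclic on an $n$-dimensional space, $v=\sum v_i$ with nonzero eigenvectors $Bv_i=b_iv_i$. Therefore

$$\Pi\Phi(p)=\bar x+\sum_{i=1}^n\mathcal L_{\Phi(p)}(b_i)\,v_i$$

is injective in $p$. Lemma 3.6 completes the proof. $\square$

## 4. EXAMPLES

The following examples are computed exactly.

**Example 4.1.** Let $H=C=\mathbb R^{n+1}$, let $e$ be the last coordinate vector, and take

$$f_2(x,y)=\langle x,e\rangle\langle e,y-x\rangle,\qquad f_1(x,y)=\langle Gx,y-x\rangle,\qquad G=\operatorname{diag}(1,2,\dots,n,1).$$

Let $x_0=(1,\dots,1)$. Then $\Gamma=\mathbb R^n\times\{0\}$ and $\bar x=0$. By Corollary 3.8, the only possible limits form the arc

$$\Big\{\Big(\frac c{c+1},\dots,\frac c{c+n},0\Big):0\le c\le\infty\Big\}.$$

By Theorems 3.7 and 3.9, however, there are decreasing weights for which the cluster set is the whole $n$-dimensional body

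$$\operatorname{conv}\{(t,t^2,\dots,t^n,0):0\le t\le1\}.$$

Now take $n=7$ and replace $1,\dots,7$ by suitable positive numbers. By Theorem 3.12, the iterates can reproduce any given compact chain transitive invariant set of a $C^1$ vector field on $\mathbb R^3$ with finitely many zeros. The Lorenz attractor [22] is one such set.

**Example 4.2.** Let $H=C=L^2([0,1])$ and $x_0(t)=t$, and take

$$f_2(x,y)=\Big(\int_0^1x\Big)\Big(\int_0^1(y-x)\Big),\qquad f_1(x,y)=\int_0^1(1+t)\,x(t)\big(y(t)-x(t)\big)\,dt .$$

These bifunctions satisfy all the assumptions of [4]. The set $\Gamma$ consists of the functions of mean zero, $\bar x=0$ and $v(t)=t-\frac12$. Since $B^jv$ is a polynomial of degree $j+1$, the rank is infinite. Hence some decreasing weights produce a Hilbert cube of cluster points.

Next fix $\alpha_k=1/(k+1)$ and $\varepsilon>0$. By Theorem 3.11, every flow satisfying (a) is reproduced by a suitable sequence with $0<\sigma_k\le\varepsilon\alpha_k$. For instance, let $Z$ be any nonempty compact connected metric space. Rotation of the second factor of $Z\times\mathbb S^1$ is chain transitive and has no rest points. So $Z\times\mathbb S^1$ is homeomorphic to a cluster set of this one problem.

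## 5. CONCLUSION

Under Conditions A and B, removing the requirement $\sigma_k/\alpha_k\to0$ can destroy convergence but never norm compactness, and Theorem 3.7 lists the cluster sets that result. For affine problems, the largest of them is the closed convex hull of one upper-level trajectory. Every affine problem of infinite rank is universal: chain transitivity and the embedding of the rest set in a line are the only restrictions on the compact flows that its iterates can reproduce. We have not determined whether the dimension bound in Theorem 3.12 is optimal.

## REFERENCES

[1] V. Andrieu and L. Praly. On the existence of a Kazantzis–Kravaris/Luenberger observer. *SIAM Journal on Control and Optimization*, 45:432-456, 2006.

[2] H. Attouch and A. Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Mathematical Programming*, 184:243-287, 2020.

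[3] H. Attouch, A. Cabot, and M.-O. Czarnecki. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. arXiv:1601.00767, 2016.

[4] L. M. Ayuba, E. C. Mbah, F. U. Ogbuisi, and B. G. Akuchu. A strongly convergent self-adaptive inertial algorithm for bilevel equilibrium problems in Hilbert spaces. *Optimization Eruditorum*, accepted 2026.

[5] M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *Journal of Dynamics and Differential Equations*, 8:141-176, 1996.

[6] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, 63:123-145, 1994.

[7] R. I. Boţ, E. Chenchene, and D. A. Hulett. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181, 2026.

[8] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973.

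[9] F. Cianciaruso, V. Colao, L. Muglia, and H.-K. Xu. On an implicit hierarchical fixed point approach to variational inequalities. *Bulletin of the Australian Mathematical Society*, 80:117-124, 2009.

[10] F. Cianciaruso, G. Marino, L. Muglia, and Y. Yao. On a two-step algorithm for hierarchical fixed point problems and variational inequalities. *Journal of Inequalities and Applications*, 2009:Article ID 208692, 2009.

[11] F. Colonius and W. Kliemann. *The Dynamics of Control*. Birkhäuser, Boston, 2000.

[12] J. E. Franke and J. F. Selgrade. Abstract ω-limit sets, chain recurrent sets, and basic sets for flows. *Proceedings of the American Mathematical Society*, 60:309-316, 1976.

[13] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957-961, 1967.

[14] S. Kakutani. A proof of Beboutov's theorem. *Journal of Differential Equations*, 4:194-201, 1968.

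[15] O.-H. Keller. Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum. *Mathematische Annalen*, 105:748-758, 1931.

[16] H. Liu and J. Yang. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Computational Optimization and Applications*, 77:491-508, 2020.

[17] J. J. Maulén, I. Fierro, and J. Peypouquet. Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791, 2022.

[18] A. Moudafi and P.-E. Maingé. Towards viscosity approximations of hierarchical fixed-point problems. *Fixed Point Theory and Applications*, 2006:Article ID 95453, 2006.

[19] S. Qu, M. Staudigl, and J. Peypouquet. Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495, 2026.

[20] T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65:579-616, 1991.

[21] Y. Shehu, C. Izuchukwu, J.-C. Yao, and X. Qin. Strongly convergent inertial extragradient type methods for equilibrium problems. *Applicable Analysis*, 102(8):2160-2188, 2023.

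[22] W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Foundations of Computational Mathematics*, 2:53-117, 2002.

[23] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In D. Butnariu, Y. Censor, and S. Reich, editors, *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 473-504. Elsevier, Amsterdam, 2001.
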